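# A Berry–Esseen theorem for chance-constrained control of nondegenerate diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a uniformly elliptic diffusion with bounded Lipschitz coefficients, controlled through its drift and its volatility. It is approximated by a controlled Markov chain with time step $h$, whose increments are $O(\sqrt h)$ and have the correct first two moments up to $O(h^{3/2})$. We prove that the sets of final laws reachable in the two models are at distance at most $\sqrt h\,|\log h|^{C}$ for the Lévy–Prokhorov metric. We obtain the same rate for the value of problems with finitely many probability constraints, on the final state or on the whole trajectory. This second result requires a Slater condition, a transversality condition on the constraint sets, and an initial state interior to the trajectory constraints. It holds both for non-randomized controls and for the Lagrangian bound. The exponent $1/2$ is optimal. Without transversality, the order of convergence of the value can be arbitrarily small.

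**Keywords** Stochastic optimal control, probability constraints, Markov chain approximation, error estimates, Lagrange relaxation, Harnack inequality.

**AMS subject classification** 93E20, 65M15, 60F05, 90C15.

## 1 Introduction

**Setting** This article is about the error made when a continuous-time control problem with probability constraints is replaced by a controlled Markov chain. The horizon is normalized to $1$. Let $W$ be a $d$-dimensional Brownian motion and $U$ a compact subset of a Euclidean space. A *control* is a $U$-valued process, progressively measurable for the filtration of $W$. The state takes its values in $\mathbb R^n$ and solves

$$dX_t=f(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t,\qquad X_0=x_0. \tag{1.1}$$

For $j=0,\dots,m$, let $g_j:\mathbb R^n\to[0,1]$ be Borel and let $K_j\subset\mathbb R^n$ be closed. Given a running reward $\ell$, we set

$$G_j=g_j(X_1)\,\mathbf 1_{\{X_t\in K_j\ \forall t\in[0,1]\}},\qquad J_0(u)=\mathbb E\Big[\int_0^1\ell(X_t,u_t)\,dt+G_0\Big],\qquad J_j(u)=\mathbb E[G_j]\quad(j\ge1).$$

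The problem is

$$V(z)=\sup_u\ J_0(u)\quad\text{s.t.}\quad J_j(u)\ge z_j,\quad j=1,\dots,m. \tag{1.2}$$

A chance constraint on the final state corresponds to an indicator function $g_j$ with $K_j=\mathbb R^n$. A joint chance constraint on the trajectory corresponds to $g_j=1$.

We denote by $V_h(z)$ the value of the same problem for a chain with time step $h$ and non-randomized controls. We denote by $V_h^{\mathrm r}(z)\ge V_h(z)$ the bound given by Lagrange relaxation. Suppose that the diffusion is uniformly elliptic with bounded Lipschitz data, and that the chain is consistent (assumptions 1 and 2). We prove two results.

- Each final law reachable in one model is within $\sqrt h\,|\log h|^C$, for the Lévy–Prokhorov metric, of a final law reachable in the other (theorem 10).
- Under a Slater condition and the geometric assumption 11,
$$|V_h(z)-V(z)|+|V_h^{\mathrm r}(z)-V(z)|=O\big(\sqrt h\,|\log h|^C\big) \tag{1.3}$$
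(theorem 15).

Up to the logarithm, this is the Berry–Esseen rate of an uncontrolled random walk.

**Context** Pfeiffer [18] compares two methods for problems with one constraint on the final state. Dynamic programming with an additional state variable computes $V_h$, and Lagrange relaxation computes $V_h^{\mathrm r}$. He applies them to a discretized chance-constrained diffusion and observes a very small duality gap. He leaves open the case of several constraints and the error estimates in continuous time, which he suggests studying for regular constraint functions. Pfeiffer, Tan and Zhou [20] later obtained rates under such regularity.

For unconstrained problems with controlled volatility and Lipschitz data, error estimates rest on Krylov's regularization method [14, 3]. The published two-sided bounds for semi-Lagrangian schemes and piecewise constant controls have order $h^{1/4}$ [7, 12]. One-sided bounds of order close to $h^{1/2}$ are proved in [21]. Uniform ellipticity is used in [6] to obtain an algebraic rate without convexity, and in [15] to obtain the order $2/3$ in the mesh size, which corresponds to $h^{1/3}$.

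Discontinuous payoffs are treated in [2] by regularization; see also [4] for quantile hedging. Regularization loses half of the order. Smoothing an indicator function at scale $r$ turns a bound $h^\gamma$ for Lipschitz payoffs into $r+h^\gamma/r$. Even $\gamma=1/2$ would only give $h^{1/4}$.

Without control, the order $1/2$ is classical for sums in the Lévy–Prokhorov metric [24], for martingales up to a logarithm [5], and for killed Euler schemes [10]. The usual smoothing argument requires the limit law to give a mass $O(r)$ to a layer of width $r$. This fails when the volatility is controlled: a controlled walk can hit a given point at step $N$ with probability $N^{-\gamma}$, with $\gamma$ arbitrarily small [11, 1]. We know of no earlier estimate of the order (1.3) for probability constraints with controlled volatility.

Our proof does not estimate the mass of such layers. The error of the chain over a block of steps is bounded in terms of the local slope of the value function. By a backward Harnack inequality, a slight enlargement of the target increases the value by more than this error. The number of blocks is a power of $|\log h|$.

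Section 2 describes the two models. Section 3 estimates the error over one block. Section 4 treats arbitrary final payoffs and reachable laws, and section 5 treats constrained problems. Section 6 shows by examples that the exponent is optimal and that the main assumptions cannot be dropped. The facts on parabolic equations that we use are collected in the appendix.

## 2 The two models

### 2.1 Assumptions and notation

We fix $L\ge1$. We write $\|\ell\|$ for the sum of $\sup|\ell|$ and the Lipschitz constant of $\ell$.

**Assumption 1.** *The mappings $f$ and $\sigma$ are bounded by $L$ and $L$-Lipschitz on $\mathbb R^n\times U$. Moreover, $a:=\sigma\sigma^\top\ge L^{-1}I$ and $\|\ell\|\le1$.*

Let $h=1/N$. The multiples of $h$ in $[0,1]$ are called *grid times*. The chain has a countable state space $S\subset\mathbb R^n$ containing $x_0$, and a finite action set $U_h\subset U$. From $x$, under the action $u$, it moves to $x+\Delta(x,u)\in S$, where the random vector $\Delta(x,u)$ takes finitely many values.

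**Assumption 2.** *Every point of $U$ is within $L\sqrt h$ of $U_h$. For all $(x,u)\in S\times U_h$,*

$$|\Delta|\le L\sqrt h,\qquad \big|\mathbb E[\Delta]-hf(x,u)\big|+\big|\mathbb E[\Delta\Delta^\top]-h\,a(x,u)\big|\le Lh^{3/2}. \tag{2.1}$$

**Remark 3.** This covers the scheme of [18, Section 5.2] on a triangulation of $\mathbb R^n$ with mesh $O(h^{3/4})$, the steps being normalized as $hf\pm\sqrt{dh}\,\sigma_i$. It also covers the usual explicit finite-difference chains [17] with mesh of order $\sqrt h$, when their weights are nonnegative. No symmetry of $\Delta$ is needed, and no regularity of its law in $x$.

A control of the chain chooses each action as a function of the past and present states. The criteria $J_j$ are defined as before, with a Riemann sum for the running reward and with $K_j$ tested at grid times.

We set $\Lambda=|\log h|$. The positive constants $C$ and $c$ depend only on $n,d,m,L$ and may change from line to line. The step $h$ is always smaller than a threshold depending only on these quantities, and on the exponents $\eta$, $A$, $q$ when they appear.

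By the exponential martingale inequality and Azuma's inequality, there exists $\kappa>0$ such that, in both models, for every control and every initial state $x$,

$$\mathbb E\Big[\exp\Big(\frac{8\kappa}{s}\max_{t\le s}|X_t-x|^2\Big)\Big]\le C,\qquad 0<s\le1. \tag{2.2}$$

For a bounded Borel function $g$, let

$$v[g](t,x)=\sup_u\ \mathbb E\Big[\int_t^1\ell(X_r,u_r)\,dr+g(X_1)\Big],\qquad X_t=x,$$

and let $v^h[g]$ be its analogue for the chain. We write $\mathcal T_sg=v[g](1-s,\cdot)$ and $\mathcal T^h_sg=v^h[g](1-s,\cdot)$. These operators are monotone and commute with the addition of constants. By dynamic programming, $\mathcal T^h_{s+s'}=\mathcal T^h_s\mathcal T^h_{s'}$.

For $r>0$, we define the semicontinuous functions

$$g^r(x)=\sup_{|y-x|<r}g(y),\qquad g_r(x)=\inf_{|y-x|<r}g(y).$$

If $0\le g\le1$, then $\tilde g(x)=\sup_y\{g(y)-|x-y|/\sqrt h\}$ satisfies

$$g\le\tilde g\le g^{\sqrt h},\qquad \operatorname{Lip}(\tilde g)\le h^{-1/2}. \tag{2.3}$$

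### 2.2 Mixtures

A *mixture* draws one of finitely many controls at time $0$, independently of the noise. The chain started at $x_0$ has finitely many controls. By linear programming duality, its optimal value over mixtures is therefore

$$V_h^{\mathrm r}(z)=\inf_{\lambda\in\mathbb R^m_+}\ \max_u\Big\{J_0(u)+\sum_{j\ge1}\lambda_j\big(J_j(u)-z_j\big)\Big\}.$$

Let $k_0=\lceil\Lambda^2\rceil$ and $t_*=k_0h$. We fix an action in $U_h$, and call a control of the chain *delayed* if it uses this action during the first $k_0$ steps. Part (a) of the next lemma is Pfeiffer's argument [18, Theorem 22], [19, Lemma 8]. Part (b) is a standard randomized rounding.

**Lemma 4.** *(a) For the diffusion, the joint law of the trajectory and the total running reward under a mixture is a weak limit of such laws under controls.*

*(b) Let $A>0$. Consider a mixture of delayed controls of the chain, and at most $h^{-A}$ functions of the states and actions, bounded by $2$. There is a control under which their expectations differ from those under the mixture by at most $h^A$ in total.*

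*Proof.* (a) Use a fixed action on $[0,\varepsilon]$. Select the control with the prescribed probabilities as a function of $W_\varepsilon$, and apply it to the Brownian motion $W_{\varepsilon+\cdot}-W_\varepsilon$. The process $X_{\varepsilon+\cdot}$ differs by $O(\sqrt\varepsilon)$, in $L^2$ for the uniform norm, from the solution started at $x_0$ with the same control and noise. The latter has the law of the mixture. Let $\varepsilon\to0$.

(b) The variance of $\Delta$ is at least $h/(2L)$, and $|\Delta|\le L\sqrt h$. Hence each atom of $\Delta$ has mass at most $1-c$, and each history of length $k_0$ has probability at most $(1-c)^{k_0}$. For each of these histories, draw independently from the mixture the control to be used afterwards.

The expectation of a given function under the resulting control is a sum of independent terms. It has the desired mean, and its variance is at most $4(1-c)^{k_0}$. The mean total deviation is thus at most $2h^{-A}(1-c)^{k_0/2}\le h^A$, so some draw is suitable. □

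## 3 The error over one block

In this section, $g$ is bounded and Lipschitz and $v=v[g]$. We use the parabolic norm $|\zeta|$, the cylinders $Q_r(p)$ and the exponent $\alpha$ of the appendix. Let $\mathcal L^u=\partial_t+f(x,u)\cdot D+\frac12\operatorname{tr}(a(x,u)D^2)$. The *regret* of the action $u$ is

$$\mu_u=-\mathcal L^uv-\ell(\cdot,u).$$

The HJB equation states that $\min_{u\in U}\mu_u=0$ for $t<1$.

### 3.1 Regularity in terms of the regret

Let $\sqrt h\le\varepsilon\le R\le1/16$ and $\theta=\varepsilon\Lambda/R$. On $[0,\infty)\times\mathbb R^n$, consider the kernel $H(\zeta)=\varepsilon(\varepsilon+|\zeta|)^{-n-3}$. Since $Q_r$ has volume $Cr^{n+2}$,

$$c\le\int_{Q_R}H\le\int H\le C,\qquad \int_{|\zeta|\ge R}H+\frac1R\int_{Q_{5R}}|\zeta|\,H\le C\theta,\qquad H*H\le CH. \tag{3.1}$$

The last inequality holds because $\max(|\zeta|,|\zeta'|)\ge|\zeta+\zeta'|/2$. We define the average

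$$\bar\varphi(p)=\int_{Q_R}H(\zeta)\varphi(p+\zeta)\,d\zeta\Big/\int_{Q_R}H .$$

Averaging a value function to obtain a supersolution is Krylov's idea [14]. Here the slow decay of $H$ allows the averaged regret to absorb the consistency error.

For $p$ such that $Q_{16R}(p)\subset[0,1)\times\mathbb R^n$, let

$$\omega=\omega(p)=R^{-2}\operatorname{osc}_{Q_{16R}(p)}v+\|\ell\|.$$

By (A.1), we have on $Q_{5R}(p)$

$$|\partial_tv|+|D^2v|+R^{-1}|Dv|+\mu_u\le C\omega,\qquad |Dv(p')-Dv(p'')|\le C\omega\,|p'-p''|. \tag{3.2}$$

The first bound holds on $Q_{8R}(p)$. The second follows from it by comparing $Dv$ with difference quotients.

**Lemma 5.** *For every $u\in U$, with $C$ independent of $\varepsilon$ and $R$,*

$$\varepsilon^\alpha\big([v]_{2+\alpha;Q_\varepsilon(p)}+[\bar v]_{2+\alpha;Q_\varepsilon(p)}\big)\le C\big(\bar\mu_u(p)+\theta\omega\big).$$

*Proof.* Let $p'=(t',x')\in Q_R(p)$. We first show that

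$$\varepsilon^\alpha[v]_{2+\alpha;Q_\varepsilon(p')}\le C\int_{Q_{4R}}H(\zeta)\mu_u(p'+\zeta)\,d\zeta+C\theta\omega. \tag{3.3}$$

Set $\mathcal A=\partial_t+\frac12\operatorname{tr}(a(x',u)D^2)$ and, for $\zeta=(\tau,y)$,

$$\varphi(\zeta)=v(p'+\zeta)-v(p')+\tau\big(f(x',u)\cdot Dv(p')+\ell(x',u)\big).$$

By (3.2), on $Q_{4R}$,

$$|\varphi|\le C\omega R^2,\qquad |D\varphi|\le C\omega R,\qquad |\mathcal A\varphi(\zeta)|\le\mu_u(p'+\zeta)+C\omega|\zeta|.$$

Let $\chi$ be a standard cutoff function, equal to $1$ on $Q_{3R}$ and vanishing near the top and lateral boundary of $Q_{4R}$. The function $F=\mathcal A(\chi\varphi)$ satisfies

$$|F(\zeta)|\le\mu_u(p'+\zeta)+C\omega|\zeta|+C\omega\mathbf 1_{\{|\zeta|\ge3R\}}\quad\text{on }Q_{4R}.$$

By (3.1), $\int H|F|$ is bounded by the right-hand side of (3.3).

Let $\Gamma(\tau,\cdot)$ be the centered Gaussian density with covariance $\tau a(x',u)$, extended by $0$ for $\tau\le0$. For $\xi\in Q_{2\varepsilon}$,

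$$\varphi(\xi)=-\int\Gamma(\zeta-\xi)F(\zeta)\,d\zeta.$$

Keep only the part $|\zeta|\ge4\varepsilon$ of this integral, and replace $\xi\mapsto\Gamma(\zeta-\xi)$ by its Taylor polynomial at $0$ of parabolic degree two. This defines a polynomial $P(\xi)$.

The kernel $\Gamma$ is smooth away from the origin and parabolically homogeneous of degree $-n$. The Taylor remainder is therefore at most $C\varepsilon^3|\zeta|^{-n-3}$. For $|\zeta|<4\varepsilon$, the mean of $\Gamma(\zeta-\cdot)$ over $Q_{2\varepsilon}$ is at most $C\varepsilon^{-n}$. Consequently,

$$\frac1{|Q_{2\varepsilon}|}\int_{Q_{2\varepsilon}}|\varphi-P|\le C\varepsilon^2\int H|F|,\qquad |D^2P|\le C\int_{|\zeta|\ge4\varepsilon}|\zeta|^{-n-2}|F|\le C\Lambda\omega .$$

In the original coordinates, $\varphi-P$ is of the form $v-P_1$, where $P_1$ has parabolic degree two and $D^2P_1=D^2P$. It solves (A.2) with

$$b(\cdot,u')=\partial_tP_1+\tfrac12\operatorname{tr}\big(a(\cdot,u')D^2P\big)+f(\cdot,u')\cdot Dv+\ell(\cdot,u').$$

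By (3.2), $\varepsilon^\alpha[b(\cdot,u')]_{\alpha;Q_{2\varepsilon}(p')}\le C\varepsilon\Lambda\omega\le C\theta\omega$. Estimate (A.3), with $r=2\varepsilon$, gives (3.3).

To bound $[v]_{2+\alpha}$, take $p'=p$. To bound $[\bar v]_{2+\alpha}$, average (3.3) over $p'$ and use $H*H\le CH$. In both cases we obtain the bound $C\int_{Q_{5R}}H\mu_u(p+\cdot)+C\theta\omega$. The part of this integral outside $Q_R$ is at most $C\theta\omega$, by (3.1) and (3.2). □

### 3.2 Comparison with the chain

**Proposition 6.** *Let $t$ and $s$ be grid times with $s\ge Ch$ and $t+2s\le1$. Let $x\in S$ and*

$$\Omega=s\|\ell\|+\sup_y\ e^{-\kappa|y-x|^2/s}\,\big|v(t+2s,y)-v(t+2s,x)\big|.$$

*Then*

$$\big|\mathcal T^h_s[v(t+s,\cdot)](x)-v(t,x)\big|\le C\Lambda\sqrt{h/s}\ \Omega. \tag{3.4}$$

*Proof.* Take $R=\sqrt s/16$ and $\varepsilon=M\sqrt h$, where the constant $M>L$ is chosen below. The condition $s\ge Ch$ ensures that $\varepsilon\le R$. For $p=(t',y)\in[t,t+s]\times S$ and $u\in U_h$, let

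$$\mathcal B^u\varphi(p)=h^{-1}\big(\mathbb E[\varphi(t'+h,y+\Delta(y,u))]-\varphi(p)\big)+\ell(y,u).$$

Taylor's formula and (2.1) give

$$\big|\mathcal B^u\varphi-\mathcal L^u\varphi-\ell\big|(p)\le Ch^{\alpha/2}[\varphi]_{2+\alpha;Q_\varepsilon(p)}+C\sqrt h\,\big(|D\varphi|+|D^2\varphi|\big)(p).$$

Since the data are Lipschitz, (3.1) and (3.2) give $|\mathcal L^u\bar v+\ell+\bar\mu_u|(p)\le C\theta\omega$. We have $h^{\alpha/2}=M^{-\alpha}\varepsilon^\alpha$. By lemma 5, we can therefore fix $M$ so that, at $p$,

$$|\mathcal B^uv+\mu_u|\le\tfrac14\bar\mu_u+C\theta\omega,\qquad |\mathcal B^u\bar v+\bar\mu_u|\le\tfrac14\bar\mu_u+C\theta\omega .$$

Since $\bar\mu_u\ge0$, it follows that

$$\mathcal B^u\bar v\le C\theta\omega,\qquad \mathcal B^u(2v-\bar v)=2\mathcal B^uv-\mathcal B^u\bar v\ge-2\mu_u-C\theta\omega. \tag{3.5}$$

At each $p$, some $u\in U_h$ is within $L\sqrt h$ of an action with zero regret. For this action, $\mu_u(p)\le C\sqrt h\,\omega\le C\theta\omega$.

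Sum the first inequality of (3.5) along an arbitrary control, and the second one along the feedback just described. Since $|\bar v-v|\le C\theta R^2\omega$ by (3.1) and (3.2), the left-hand side of (3.4) is at most

$$C\theta\,\sup_u\mathbb E\Big[\max_{t\le t'\le t+s}R^2\omega(t',X_{t'})\Big],$$

where $X$ is the chain started at $(t,x)$.

By dynamic programming and (2.2), for all $t'\in[t,t+2s]$ and all $y$,

$$|v(t',y)-v(t+2s,x)|\le C\Omega\, e^{2\kappa|y-x|^2/s}.$$

Hence $R^2\omega(t',y)\le C\Omega\, e^{4\kappa|y-x|^2/s}$ for $t'\le t+s$. We conclude with (2.2) for the chain, since $\theta=16M\Lambda\sqrt{h/s}$. □

## 4 Arbitrary final payoffs

### 4.1 Two properties of the value functions

The constant in the exponential of the Harnack inequality (A.4) is large, whereas proposition 6 requires a small one. The next lemma provides it on short time intervals. Backward Harnack inequalities are known for solutions vanishing on a lateral boundary [8]. Here that condition is replaced by a crude bound on $\sup w/\inf w$.

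**Lemma 7.** *There exists $C_1$ with the following property. Let $g$ and $g'$ be bounded and Lipschitz, and let $w$ be the sum of $v[g']-v[g]$ and a constant. Assume that $0<\sup w\le e^B\inf w$, with $B\ge2$. Then, for $0<s\le(1-t)B^{-C_1}$ and all $x,y$,*

$$w(t+s,y)\le C\,e^{\kappa|y-x|^2/s}\,w(t,x).$$

*Proof.* Fix $(t,x)$ and set

$$N_\nu(s)=\sup_y\ e^{-\nu|y-x|^2/s}\,w(t+s,y)/w(t,x).$$

Suppose that $t+4s\le1$. By dynamic programming, $w(t+s,y)\le\sup_u\mathbb E[w(t+2s,X_{t+2s})]$, where $X_{t+s}=y$. The inequality $|y'-x|^2\le\frac43|y-x|^2+4|y'-y|^2$ and (2.2) then give

$$N_\kappa(s)\le CN_{3\kappa/2}(2s).$$

By (A.4), $N_\nu(2s)\le C$ for some constant $\nu\ge2\kappa$. Write $3\kappa/2=(1-\gamma)\kappa+\gamma\nu$, with $\gamma\in(0,1)$. Since $N_{3\kappa/2}\le N_\kappa^{1-\gamma}N_\nu^\gamma$, we obtain

$$N_\kappa(s)\le C\,N_\kappa(2s)^{1-\gamma}.$$

We always have $N_\kappa\le e^B$. Thus $k$ iterations give $N_\kappa(s)\le C^{1/\gamma}\exp(B(1-\gamma)^k)$, provided that $2^{k+1}s\le1-t$. Take the smallest $k$ such that $B(1-\gamma)^k\le1$. It satisfies $2^{k+1}\le B^{C_1}$ for a suitable $C_1$. □

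**Lemma 8.** *Let $g:\mathbb R^n\to[0,1]$ be $h^{-1/2}$-Lipschitz and let $0<\beta\le1$.*

*(a) If $\Phi-\mathrm{id}$ and its first two derivatives are bounded by $\beta$, then*
$$\big|v[g\circ\Phi](t,x)-v[g](t,\Phi(x))\big|\le C\beta\Lambda .$$

*(b) If $|x-y|\le\beta$, $b\ge1$ and $q\ge2$, then*
$$v[g](t,y)\le v[g^{b\beta}](t,x)+C\beta\|\ell\|+C_qb^{-q}.$$

*Proof.* (a) Let $v=v[g]$ and $r=\sqrt{1-t}$. Since $|v(t,\cdot)-g|\le Cr/\sqrt h$, estimate (A.1) gives

$$1+|Dv|+|D^2v|\le\pi(t):=C\min\big(r^{-2},\,r^{-1}h^{-1/2}\big),\qquad \int_0^1\pi\le C\Lambda.$$

The function $v(t,\Phi(x))$ satisfies the HJB equation up to an error $C\beta\pi(t)$. Adding $\pm C\beta\int_t^1\pi$ gives a supersolution and a subsolution with final value $g\circ\Phi$. The comparison principle concludes.

(b) Use the same control from $x$ and from $y$. The two trajectories are at distance at most $C_q\beta$ in $L^q$. Apply Markov's inequality to their final states. □

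### 4.2 The main estimate

We consider two choices of a spatial tolerance $\delta$ and a tolerance in probability $\rho$:

$$\text{(i)}\ \ \delta=\rho=\sqrt h\,\Lambda^{C_*};\qquad\qquad\text{(ii)}\ \ \delta=h^{1/2-\eta},\quad\rho=h^A. \tag{4.1}$$

Here $C_*\ge3$ is a sufficiently large constant, while $\eta\in(0,1/2)$ and $A\ge1$ are arbitrary. The second choice is suited to constraints with very small risk levels.

**Theorem 9.** *Let assumptions 1 and 2 hold, and let $(\delta,\rho)$ be as in (4.1). For $h$ small enough, for every Borel function $g:\mathbb R^n\to[0,1]$, at every grid time and every point of $S$,*

$$v^h[g]\le v[g^\delta]+\delta\|\ell\|+\rho,\qquad v[g]\le v^h[g^\delta]+\delta\|\ell\|+\rho. \tag{4.2}$$

*At time $0$, the second inequality remains true if the chain is restricted to delayed controls.*

*Proof.* By (2.3), we may assume that $g$ is $h^{-1/2}$-Lipschitz. All the functions $g^r$ then have this property, and $(g^r)^{r'}=g^{r+r'}$. Let $\beta=\sqrt h\,\Lambda^3$, and set

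$$b=1,\quad\rho_0=C\beta\Lambda\quad\text{in case (i)},\qquad b=h^{-\eta/2},\quad\rho_0=C\beta\|\ell\|+h^{A+1}\quad\text{in case (ii)}.$$

Apply lemma 8(a) to translations in case (i), and lemma 8(b) with $q$ large in case (ii). We obtain

$$v[g](t,y)\le v[g^{b\beta}](t,x)+\rho_0\qquad\text{if }|x-y|\le\beta, \tag{4.3}$$

and likewise for every $g^r$. In both cases, $\beta\|\ell\|\le\rho_0\le1$ and $\rho_0$ is bounded below by a power of $h$.

(a) *The slope is bounded by the gain from an enlargement.* Set

$$v_i=v[g^{ib\beta}]+i\rho_0,\qquad w_i=v_{i+1}-v_i\in[\rho_0,2],$$

with $g^0=g$. If $|x-y|\le\beta$, then (4.3) gives $v_i(t,y)\le v_{i+1}(t,x)$. Hence

$$v_i(t,y)-v_i(t,x)\le w_i(t,x),\qquad v_{i+1}(t,y)-v_{i+1}(t,x)\le w_i(t,y).$$

Exchanging $x$ and $y$, we find that both $v=v_i$ and $v=v_{i+1}$ satisfy

$$|v(t,y)-v(t,x)|\le\max\big(w_i(t,x),w_i(t,y)\big)\qquad\text{if }|x-y|\le\beta. \tag{4.4}$$

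(b) *One block costs one enlargement.* Let $\Theta=2\Lambda^{2C_1}$, and let $t,s$ be grid times with $\beta^2\le s\le(1-t)/\Theta$. Cut the segment $[x,y]$ into pieces of length at most $\beta$. By (4.4) and lemma 7, applied with $B=\Lambda^2$ and the time increment $2s$,

$$|v(t+2s,y)-v(t+2s,x)|\le C\Big(1+\frac{|y-x|}{\beta}\Big)e^{\kappa|y-x|^2/(2s)}\,w_i(t,x).$$

Moreover, $\|\ell\|\le w_i/\beta$. The quantity $\Omega$ of proposition 6 is therefore at most $C\sqrt s\,w_i(t,x)/\beta$, both for $v_i$ and for $v_{i+1}$. The error in (3.4) is at most $C\Lambda^{-2}w_i(t,x)\le w_i(t,x)$. Thus, on $S$,

$$\mathcal T^h_s[v_i(t+s,\cdot)]\le v_{i+1}(t,\cdot),\qquad v_i(t,\cdot)\le\mathcal T^h_s[v_{i+1}(t+s,\cdot)]. \tag{4.5}$$

(c) *Iteration.* Start from a grid time $t_0$. As long as $1-t_i\ge2\Theta\beta^2$, set

$$t_{i+1}=t_i+h\big\lfloor(1-t_i)/(\Theta h)\big\rfloor.$$

Each step is admissible in (4.5) and has length at least $(1-t_i)/(2\Theta)$. The construction stops at an index $k\le C\Theta\Lambda$.

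Let $\beta'=\sqrt\Theta\,\beta\Lambda$. By (2.2), after time $t_k$, either process moves by $\beta'$ or more with probability at most $Ce^{-c\Lambda^2}\le\rho_0$. The running reward collected after $t_k$ is at most $\rho_0$ in absolute value. Hence, for every Borel function $\varphi$ with values in $[0,1]$, at time $t_k$,

$$v^h[\varphi]\le v[\varphi^{2\beta'}]+4\rho_0,\qquad v[\varphi]\le v^h[\varphi^{2\beta'}]+4\rho_0. \tag{4.6}$$

Use the first inequality of (4.6) with $\varphi=g$, and then $k$ times the first inequality of (4.5), with $g^{2\beta'}$ in place of $g$. Separately, use $k$ times the second inequality of (4.5), and then the second inequality of (4.6) with $\varphi=g^{kb\beta}$. With $r=kb\beta+2\beta'$, we obtain at time $t_0$

$$v^h[g]\le v[g^r]+(k+4)\rho_0,\qquad v[g]\le v^h[g^r]+(k+4)\rho_0 .$$

Since $k$ and $\Theta$ are bounded by fixed powers of $\Lambda$, this proves (4.2).

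(d) *Delayed controls.* At time $t_*$, the chain started at $x$ is at a point $y$ with $|y-x|\le Lk_0\sqrt h\le\beta/2$. The diffusion is within $\beta/2$ of $x$, except with probability at most $\rho_0$. Dynamic programming and (4.3) give

$$v[g](0,x)\le v[g^{b\beta}](t_*,y)+C\rho_0$$

for all these points $y$. Apply (c) with $t_0=t_*$ and average over $y$. □

### 4.3 Reachable laws

**Theorem 10.** *Let assumptions 1 and 2 hold. Let $(\delta,\rho)$ be as in (4.1), with $C_*$ large enough and $h$ small enough. For every mixture in one of the two models, there exist a control in the other model and a coupling of the respective final states $\xi$ and $\xi'$ such that*

$$\mathbb P\big[|\xi-\xi'|>\delta\big]\le\rho.$$

*The expected running reward of this control is at least that of the mixture, minus $\delta$.*

*In particular, for small $h$, the Hausdorff distance between the two sets of reachable final laws is at most $\sqrt h\,|\log h|^{C_*}$ for the Lévy–Prokhorov metric. It is at most $h^{1/2-\eta}$ for the Wasserstein metric of any fixed finite order $q$.*

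*Proof.* Constant factors in front of $\delta$ and $\rho$ can be absorbed by changing $C_*$, $\eta$ and $A$. Let $\nu_0$ and $I_0$ be the final law and the expected running reward of the mixture. Let $\mathcal C$ be the closed convex hull of the corresponding pairs $(\nu,I)$ in the other model, where only delayed controls are used if this model is the chain. By (2.2), $\mathcal C$ is weakly compact.

For a Lipschitz function $g:\mathbb R^n\to[0,1]$ and $\lambda\in[0,1]$, let

$$\Psi(g,\lambda;\nu,I)=\int g\,d\nu_0-\int g^\delta\,d\nu+\lambda(I_0-I-\delta).$$

By theorem 9, applied with the running reward $\lambda\ell$, we have $\min_{\mathcal C}\Psi\le\rho$. The function $\Psi$ is concave in $(g,\lambda)$, and affine and continuous in $(\nu,I)$. By the minimax theorem [9], a single pair $(\nu,I)\in\mathcal C$ satisfies $\Psi\le\rho$ for all $(g,\lambda)$.

With $g=0$ and $\lambda=1$, we get $I\ge I_0-\delta-\rho$. With $\lambda=0$ and $g=(1-\operatorname{dist}(\cdot,F)/\delta)^+$, we get

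$$\nu_0(F)\le\nu\{\operatorname{dist}(\cdot,F)\le2\delta\}+\rho$$

for every closed set $F$. By Strassen's theorem [22], this yields a coupling of $\nu_0$ and $\nu$ under which the distance exceeds $2\delta$ with probability at most $\rho$.

It remains to replace $(\nu,I)$ by the pair associated with a control. For the diffusion, use lemma 4(a). For the chain, partition the ball of radius $L/\sqrt h$ around $x_0$ into $O(h^{-n})$ cells of diameter at most $\sqrt h$. Apply lemma 4(b) to the running reward and to the indicator functions of the cells.

Finally, (2.2) and the Cauchy–Schwarz inequality give $\mathbb E|\xi-\xi'|^q\le\delta^q+C_q\sqrt\rho$. The Wasserstein bound follows from case (ii), with $\eta/2$ in place of $\eta$ and $A=q$. □

## 5 Constrained problems

### 5.1 Transversality

Theorem 9 compares a target with its enlargement. To compare problems with the same targets, we ask for a vector field which points into all of them.

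**Assumption 11.** *Each $K_j$ contains the ball $B(x_0,1/L)$. There exists a $C^2$ vector field $Y$, bounded by $L$ together with its first two derivatives, such that for all $j=0,\dots,m$, all $\beta\in(0,1/L]$ and all $x,y$ with $|y-x-\beta Y(x)|\le\beta$,*

$$g_j(y)\ge g_j(x)-L\beta,\qquad x\in K_j\ \Longrightarrow\ y\in K_j. \tag{5.1}$$

**Remark 12.** For $L$ large enough, Lipschitz functions $g_j$ and sets $K_j=\mathbb R^n$ impose no condition on $Y$. For the remaining data, (5.1) holds in each of the following cases.

1. They are sets, or indicator functions of sets, obtained by unions and intersections from finitely many sets $\{\phi_i\ge0\}$. The $\phi_i$ are $C^1$, have compact zero sets, and satisfy the Mangasarian–Fromovitz condition: at each point, some vector has a positive scalar product with the gradients of all the $\phi_i$ vanishing there. A partition of unity gives $Y$.
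2. They involve a single convex body, containing a ball $B(x_1,r)$. Take $Y(x)=(x_1-x)/r$ near this body.
3. The functions $g_j$ and $\mathbf 1_{K_j}$ are nondecreasing in each coordinate. Take $Y=(1,\dots,1)$.

From now on, $\delta=\sqrt h\,\Lambda^{C_*}$ is the tolerance of theorem 9 in case (i). We set $d_j(x)=\operatorname{dist}(x,\mathbb R^n\setminus K_j)\in[0,\infty]$. Assumptions 1, 2 and 11 are in force.

**Lemma 13.** *Let $4\delta\le r\le c$ and $d_j(x)\le2r$. In both models, under any control, the state started at $x$ is outside $K_j$ after the time $s=h\lfloor r^2/h\rfloor$ with probability at least $c$.*

*Proof.* Choose $y\notin K_j$ with $|y-x|<3r$, and let $y'=y-rY(y)$. For $x'\in B(y',r/2)$, we have

$$|y-x'-rY(x')|\le r/2+L(L+1)r^2\le r.$$

By (5.1), the ball $B(y',r/2)$ does not meet $K_j$.

Take $\ell=0$ and a Lipschitz function $\varphi$ with $\mathbf 1_{B(y',r/8)}\le\varphi\le\mathbf 1_{B(y',r/4)}$. Let $w=v[1]-v[1-\varphi]$, which is the infimum of $\mathbb E[\varphi(X_1)]$ over the controls. By (2.2), $w(1-c'r^2,y')\ge1/2$ for a small constant $c'$. A bounded number of applications of (A.4) gives $w(1-s,x)\ge c$. This proves the claim for the diffusion.

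For the chain, apply theorem 9 to $g=1-\mathbf 1_{B(y',r/2)}$, which satisfies $g^\delta\le1-\varphi$. □

In the next lemma, $(\mathcal S,\mathcal S')$ is either $(\mathcal T,\mathcal T^h)$ or $(\mathcal T^h,\mathcal T)$. The operator $\mathcal T^h$ is only evaluated at points of $S$.

**Lemma 14.** *Let $\delta\le\beta\le1/(2L)$, $0<e\le\beta$ and $\Phi=\mathrm{id}+\beta Y$. Let $\psi,\psi':\mathbb R^n\to[-1,2]$ be Borel functions such that $\psi(x')\le\psi'(y')$ whenever $|y'-\Phi(x')|<e+4\delta$. Let $s$ be a grid time.*

*(a) If $|y-\Phi(x)|<e$, then $\mathcal S_s\psi(x)\le\mathcal S'_s\psi'(y)+C\beta\Lambda$.*

*(b) If $s\ge\Lambda^{-4}$, $|y-x|\le\beta$ and $t\in\{0,t_*\}$, then $\mathcal S_s\psi(x)\le\mathcal S'_{s-t}\psi'(y)+C\beta\Lambda^2$.*

*Proof.* The previous results apply to payoffs with values in $[-1,2]$, after an affine normalization. By (2.3), there is a $3h^{-1/2}$-Lipschitz function $\varphi$ with $\psi'_{2\delta}\le\varphi\le\psi'_\delta$. In particular, $\varphi^\delta\le\psi'$. By theorem 9 and monotonicity, for every grid time $s'$,

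$$\mathcal S_{s'}\psi\le\mathcal T_{s'}\psi^\delta+C\delta,\qquad \mathcal T_{s'}\varphi\le\mathcal S'_{s'}\psi'+C\delta. \tag{5.2}$$

Let $y\in\mathbb R^n$ satisfy $|y-\Phi(x)|<e$, and set $\Phi'=\Phi+y-\Phi(x)$. This map is $2$-Lipschitz, so the hypothesis gives $\psi^\delta\le\psi'_{2\delta}\circ\Phi'\le\varphi\circ\Phi'$. By lemma 8(a),

$$\mathcal T_s\psi^\delta(x)\le\mathcal T_s\varphi(y)+C\beta\Lambda. \tag{5.3}$$

Together with (5.2), this proves (a).

For (b), use (5.3) at the point $\Phi(x)$. By (A.1), for $s'\ge\Lambda^{-4}/2$, the derivatives of $\mathcal T_{s'}\varphi$ in space and in $s'$ are bounded by $C\Lambda^2$ and $C\Lambda^4$ respectively. Hence $\mathcal T_s\varphi(\Phi(x))\le\mathcal T_{s-t}\varphi(y)+C\beta\Lambda^2$. We conclude again with (5.2). □

### 5.2 Error estimate for the two approaches

**Theorem 15.** *Let assumptions 1, 2 and 11 hold. There exists $C$ such that the following holds for $h$ small enough, with $\bar\delta=\sqrt h\,|\log h|^C$.*

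*1. For every mixture $u$ in one of the two models, there exists a control $u'$ in the other model such that*
$$J_j(u')\ge J_j(u)-\bar\delta,\qquad j=0,\dots,m.$$

*2. Suppose that some control of the diffusion satisfies $J_j\ge z_j+\gamma$ for $j=1,\dots,m$, where $2\bar\delta\le\gamma\le1$. Then*
$$V(z)-\frac{4\bar\delta}{\gamma}\ \le\ V_h(z)\ \le\ V_h^{\mathrm r}(z)\ \le\ V(z)+\frac{7\bar\delta}{\gamma}. \tag{5.4}$$

*Proof.* Let $\mathcal S$ be the operator of the first model and $\mathcal S'$ that of the second. In steps (a) to (c), $u$ is a control of the first model and $X$ is its trajectory.

(a) *Blocks adapted to the constraints.* Let $\tau_0=0$. Given $\tau_k$, let $I_k$ be the set of indices $j$ such that $X$ has stayed in $K_j$ up to time $\tau_k$, and set

$$r_k=4\delta+\min\Big(1,\min_{j\in I_k}d_j(X_{\tau_k})\Big),\qquad s_k=\min\Big(1-\tau_k,\ h\Big\lfloor\frac{r_k^2}{h\Lambda^2}\Big\rfloor\Big),\qquad\tau_{k+1}=\tau_k+s_k.$$

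We claim that, with $k^*=\lceil\Lambda^6\rceil$,

$$\mathbb P[\tau_{k^*}<1]\le h. \tag{5.5}$$

Every block before the last one lasts at least $r_k^2/(2\Lambda^2)$. Thus at most $C\Lambda^2$ blocks have $r_k\ge c$. Each of the other blocks has a type $(j,r)$, where $r=2^i\cdot4\delta$ satisfies $r\le r_k<2r$, and where $j\in I_k$ satisfies $d_j(X_{\tau_k})\le2r$. There are at most $C\Lambda$ types.

Consider a block of type $(j,r)$. If it is followed by $\lceil2\Lambda^2\rceil$ further blocks of this type, then $X$ stays in $K_j$ for a time $r^2$ after its start. By lemma 13, this has conditional probability at most $1-c$. The probability that a given type occurs more than $C\Lambda^4$ times is therefore at most $(1-c)^{\Lambda^2}$. This proves (5.5).

(b) *Regularized payoffs in the second model.* Let

$$e_k=4(k+1)\delta,\qquad\beta=4e_{k^*},\qquad\Phi=\mathrm{id}+\beta Y.$$

Define

$$\hat g_j(y)=\inf_{y'}\Big\{g_j(y')+\frac{2|y-y'|}{\beta}\Big\},\qquad \chi_j=\min\Big(1,\frac{2d_j}{\beta}\Big).$$

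For a trajectory $X'$ of the second model on $[t,1]$, let $\hat G_j=\hat g_j(X'_1)\min_{t'\ge t}\chi_j(X'_{t'})$. This functional is Lipschitz for the uniform norm, and $0\le\hat G_j\le G_j$ when $t=0$.

The inverse of $\Phi$ is $2$-Lipschitz. Hence (5.1) implies that, whenever $|y-\Phi(x)|\le\beta/4$,

$$\hat g_j(y)\ge g_j(x)-L\beta,\qquad\text{and}\qquad d_j(y)\ge\tfrac12d_j(x)+\tfrac34\beta\quad\text{if }x\in K_j. \tag{5.6}$$

Fix $\lambda_0,\dots,\lambda_m\ge0$ with sum $1$, and use the running reward $\lambda_0\ell$ in $\mathcal S$ and $\mathcal S'$. For a set of indices $I$, let $w(t,y,I)$ be the optimal value of the second model, started at $(t,y)$, with the payoff $\sum_{j\in I}\lambda_j\hat G_j$. If this model is the chain and $y\notin S$, set $w(t,y,I)=2-t$. Then $-1\le w\le2-t$, and $w$ is nondecreasing in $I$.

Suppose that $d_j(y)\ge(r+\beta)/2$ for all $j\in I$, and that $s\le r^2/\Lambda^2$. By (2.2), the functions $\chi_j$, $j\in I$, remain equal to $1$ along $X'$ during a time $s$, except with probability at most $h$. Concatenating controls, we obtain

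$$\mathcal S'_s[w(t+s,\cdot,I)](y)\le w(t,y,I)+h. \tag{5.7}$$

For the diffusion, the usual concatenation applies because the expected payoff is Lipschitz in the initial state, uniformly in the control.

(c) *An approximate supermartingale.* Let $Z_k$ be the running reward collected by $X$ up to time $\tau_k$, plus

$$\inf\big\{w(\tau_k,y,I_k):|y-\Phi(X_{\tau_k})|<e_k\big\}.$$

Condition on the past at time $\tau_k$, with $k<k^*$. Put $\psi'=w(\tau_{k+1},\cdot,I_k)$ and $\psi=\psi'_{e_{k+1}}\circ\Phi$. Since $I_{k+1}\subset I_k$, the conditional expectation of $Z_{k+1}$ is at most the reward collected up to $\tau_k$, plus $\mathcal S_{s_k}\psi(X_{\tau_k})$.

Let $|y-\Phi(X_{\tau_k})|<e_k$. By (5.6), $d_j(y)\ge(r_k+\beta)/2$ for all $j\in I_k$. Lemma 14(a) and (5.7) give

$$\mathcal S_{s_k}\psi(X_{\tau_k})\le w(\tau_k,y,I_k)+C\beta\Lambda.$$

If the second model is the chain and $y\notin S$, this inequality follows from $w\le2-t$. Taking the infimum over $y$, we obtain

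$$\mathbb E[Z_{k+1}]\le\mathbb E[Z_k]+C\beta\Lambda.$$

By (5.5) and (5.6), $\sum_j\lambda_jJ_j(u)\le\mathbb E[Z_{k^*}]+C\beta$.

For the first block, we have $r_0\ge1/L$, so $s_0\ge\Lambda^{-4}$. We can bound $\mathbb E[Z_1]$ with lemma 14(b) and (5.7), since $d_j(y)\ge(r_0+\beta)/2$ for $|y-x_0|\le\beta$. Altogether,

$$\sum_j\lambda_jJ_j(u)\le w(t,y,\{0,\dots,m\})+Ck^*\beta\Lambda^2\qquad\text{for }t\in\{0,t_*\},\ |y-x_0|\le\beta. \tag{5.8}$$

(d) *Proof of the first statement.* By linearity, (5.8) also holds for mixtures $u$. Let $\hat J_j\le J_j$ be the criteria associated with the $\hat G_j$. Let $\mathcal C\subset\mathbb R^{m+1}$ be the closed convex hull of the vectors $\hat J(u')$ of the second model, where $u'$ is delayed if this model is the chain.

Apply (5.8) with $(t,y)=(0,x_0)$ for the diffusion. For the chain, apply it with $t=t_*$ and average over $y=X'_{t_*}$, noting that the chain stays in $B(x_0,\beta)$ until time $t_*$. In both cases, for every $\lambda$ in the simplex,

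$$\lambda\cdot J(u)\le\max_{\hat J\in\mathcal C}\lambda\cdot\hat J+Ck^*\beta\Lambda^2.$$

By the minimax theorem, some $\hat J\in\mathcal C$ satisfies $\hat J_j\ge J_j(u)-Ck^*\beta\Lambda^2$ for all $j$. By lemma 4, this vector is within $h$ of $\hat J(u')$ for some control $u'$. Since $k^*\beta\Lambda^2\le\sqrt h\,\Lambda^C$, the first statement is proved.

(e) *Proof of the second statement.* Recall that $-1\le J_0\le2$. Mix a feasible control of the diffusion with the Slater control, giving the weight $\bar\delta/\gamma$ to the latter. The constraints then hold with a margin $\bar\delta$, and $J_0$ decreases by at most $3\bar\delta/\gamma$. The first statement yields the left inequality of (5.4).

The first statement also gives a control of the chain with margin $\gamma-\bar\delta\ge\gamma/2$. Mix it, with the weight $2\bar\delta/\gamma$, with an optimal mixture of the chain. Applying the first statement once more yields the right inequality. □

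## 6 Examples

In the three examples, $n=d=1$, $x_0=0$, $f=0$, $\ell=0$ and $K_j=\mathbb R$.

**The exponent is optimal** Take $\sigma=1$, let $\Delta=\pm\sqrt h$ with equal probabilities, and let $N$ be even. For $g_0=\mathbf 1_{[0,\infty)}$, $g_1=1$ and $z_1=0$, the assumptions of theorem 15 hold, and

$$V_h-V=\frac12\binom{N}{N/2}2^{-N}\ge c\sqrt h.$$

The final state of the chain lies in $2\sqrt h\,\mathbb Z$. The Lévy–Prokhorov distance from its law to the Gaussian law is therefore also at least $c\sqrt h$.

**Transversality cannot be dropped** Let $U=U_h=\{0,\bar u\}$ with $0<\bar u<1$, and let $\sigma(u)=\sqrt{1-u}$. The chain stays in place with probability $u$, and otherwise moves by $\pm\sqrt h$ with equal probabilities. Gurel-Gurevich, Peres and Zeitouni [11] proved that, for every $\eta>0$, if $\bar u$ is close enough to $1$, the maximal probability of ending at $0$ is at least $c_\eta h^\eta$. They allow all actions in $[0,\bar u]$. By dynamic programming, the maximum is attained by a symmetric feedback with values in $\{0,\bar u\}$.

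Consider the problem

$$\sup_u\ \mathbb P[X_1\ge0]\quad\text{s.t.}\quad\mathbb P[X_1\le0]\ge\tfrac12 .$$

Each half-line satisfies (5.1), but no field $Y$ is suitable for both. The symmetric feedback gives $V_h\ge\frac12+\frac12c_\eta h^\eta$.

For the diffusion, the conditional variance of $X_1$ given the past at time $t$ is at least $c(1-t)$. Its centered fourth moment is at most $C(1-t)^2$. The conditional probability of $\{X_1=0\}$ is thus at most $1-c$ for all $t<1$, and Lévy's zero–one law shows that this event is negligible. Therefore $V=\frac12$.

The Slater condition holds: take a constant action until time $1/2$, then the small volatility if $X_{1/2}\le0$ and the large one otherwise. Nevertheless, $V_h-V\ge\frac12c_\eta h^\eta$.

**Ellipticity cannot be dropped** Take $\sigma=0$. Let $\Delta$ take each of the values $\pm\sqrt h$ with probability $\sqrt h/2$, and the value $0$ otherwise. Assumption 2 holds. The final state of the chain, divided by $h^{1/4}$, converges in law to a standard Gaussian variable, while the diffusion stays at $0$. The Lévy–Prokhorov distance is at least $ch^{1/4}$.

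**Conclusion** Under the assumptions of theorem 15, the two values computed in [18] converge to the continuous-time value with the optimal exponent $1/2$, and their duality gap is $O(\sqrt h\,|\log h|^C)$. Theorems 9 and 10 need no geometric assumption. We do not know whether the logarithmic factor can be removed, nor what the optimal Lévy–Prokhorov rate is for degenerate diffusions when the first two moments are matched exactly.

## A Appendix: generalities on uniformly parabolic equations

### A.1 Interior estimates

For $\zeta=(\tau,y)\in\mathbb R\times\mathbb R^n$, we set $|\zeta|=\max(|\tau|^{1/2},|y|)$. We write $Q_r=[0,r^2)\times B(0,r)$ and $Q_r(p)=p+Q_r$. The Hölder seminorm for this distance is $[\cdot]_{\alpha;Q}$, and

$$[\varphi]_{2+\alpha;Q}=[\partial_t\varphi]_{\alpha;Q}+[D^2\varphi]_{\alpha;Q}.$$

A polynomial has parabolic degree two if it is the sum of a multiple of $\tau$ and a polynomial of degree at most two in $y$.

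We use two consequences of the Evans–Krylov theory and its Schauder version [13, 23]. They hold under assumption 1, for some $\alpha\in(0,1)$ depending only on $n$ and $L$, and for $r\le1$.

First, for a bounded Lipschitz function $g$, the value function $v=v[g]$ is the bounded continuous viscosity solution of $\sup_u\{\mathcal L^uv+\ell\}=0$ with $v(1,\cdot)=g$. It is locally $C^{2+\alpha}$ for $t<1$. If $Q_r(p)\subset[0,1)\times\mathbb R^n$, then

$$r|Dv|+r^2\big(|D^2v|+|\partial_tv|\big)\le C\big(\operatorname{osc}_{Q_r(p)}v+r^2\|\ell\|\big)\quad\text{on }Q_{r/2}(p). \tag{A.1}$$

Second, let $\varphi\in C^{2+\alpha}(\overline{Q_r(p)})$ solve

$$\partial_t\varphi+\sup_u\Big\{\tfrac12\operatorname{tr}\big(a(x,u)D^2\varphi\big)+b(t,x,u)\Big\}=0, \tag{A.2}$$

with $b$ bounded. Let $b^*=\sup_ub$ and $[b]=\sup_u[b(\cdot,u)]_{\alpha;Q_r(p)}$. Then

$$r^{2+\alpha}[\varphi]_{2+\alpha;Q_{r/2}(p)}\le C\big(\sup|\varphi|+r^2\sup|b^*|+r^{2+\alpha}[b]\big).$$

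We use this estimate in the form

$$r^{2+\alpha}[\varphi]_{2+\alpha;Q_{r/2}(p)}\le C\Big(\frac1{|Q_r|}\int_{Q_r(p)}|\varphi|+r^{2+\alpha}[b]\Big). \tag{A.3}$$

Let us justify it. By translation and scaling, take $p=0$ and $r=1$. Write (A.2) at a maximum point of $\varphi-3(t+|x|^2)\sup|\varphi|$ and at a minimum point of $\varphi+3(t+|x|^2)\sup|\varphi|$. This gives $\sup|b^*|\le C(\sup|\varphi|+[b])$.

Next, let $\frac12\le r_1<r_2\le1$. A covering argument and interpolation give, for small $\gamma>0$,

$$[\varphi]_{2+\alpha;Q_{r_1}}\le\frac{C}{(r_2-r_1)^{C}}\Big(\sup_{Q_{r_2}}|\varphi|+[b]\Big),\qquad \sup_{Q_{r_2}}|\varphi|\le\gamma^{2+\alpha}[\varphi]_{2+\alpha;Q_{r_2}}+\frac{C}{\gamma^{n+2}}\int_{Q_1}|\varphi|.$$

Choose $\gamma$ so that the resulting coefficient of $[\varphi]_{2+\alpha;Q_{r_2}}$ is $\frac12$. The standard iteration over the radii yields (A.3).

### A.2 Harnack inequality

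Let $g$ and $g'$ be bounded and Lipschitz, and let $w$ be the sum of $v[g']-v[g]$ and a constant. Then $\inf_u\mathcal L^uw\le0\le\sup_u\mathcal L^uw$. Hence $w$ solves a homogeneous linear uniformly parabolic equation with bounded measurable coefficients.

If $w\ge0$, we can apply the Harnack inequality of Krylov and Safonov [16] along a chain of $O(1+|y-x|^2/s)$ cylinders. This gives

$$w(t+s,y)\le C\,e^{C|y-x|^2/s}\,w(t,x)\qquad\text{for }s>0,\ t+2s\le1. \tag{A.4}$$

## References

[1] S. N. Armstrong and O. Zeitouni. Local asymptotics for controlled martingales. *Ann. Appl. Probab.*, 26, 2016.

[2] M. Assellaou, O. Bokanowski, and H. Zidani. Error estimates for second order Hamilton–Jacobi–Bellman equations. Approximation of probabilistic reachable sets. *Discrete Contin. Dyn. Syst.*, 35, 2015.

[3] G. Barles and E. R. Jakobsen. Error bounds for monotone approximation schemes for parabolic Hamilton–Jacobi–Bellman equations. *Math. Comp.*, 76, 2007.

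[4] C. Bénézet, C. Nefzaoui-Blanchard, and S. Pulido. Error analysis for the numerical approximation of the quantile hedging problem. arXiv:2611.26673, 2026.

[5] E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 10, 1982.

[6] L. A. Caffarelli and P. E. Souganidis. A rate of convergence for monotone finite difference approximations to fully nonlinear, uniformly elliptic PDEs. *Comm. Pure Appl. Math.*, 61, 2008.

[7] K. Debrabant and E. R. Jakobsen. Semi-Lagrangian schemes for linear and fully non-linear diffusion equations. *Math. Comp.*, 82, 2013.

[8] E. B. Fabes, M. V. Safonov, and Y. Yuan. Behavior near the boundary of positive solutions of second order parabolic equations. II. *Trans. Amer. Math. Soc.*, 351, 1999.

[9] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.*, 39, 1953.

[10] E. Gobet. Weak approximation of killed diffusion using Euler schemes. *Stochastic Process. Appl.*, 87, 2000.

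[11] O. Gurel-Gurevich, Y. Peres, and O. Zeitouni. Localization for controlled random walks and martingales. *Electron. Commun. Probab.*, 19, 2014.

[12] E. R. Jakobsen, A. Picarelli, and C. Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. *Electron. Commun. Probab.*, 24, 2019.

[13] N. V. Krylov. *Nonlinear Elliptic and Parabolic Equations of the Second Order.* Reidel, 1987.

[14] N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields*, 117, 2000.

[15] N. V. Krylov. On the rate of convergence of difference approximations for uniformly nondegenerate elliptic Bellman's equations. *Appl. Math. Optim.*, 69, 2014.

[16] N. V. Krylov and M. V. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. *Math. USSR Izv.*, 16, 1981.

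[17] H. J. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time.* Springer, second edition, 2001.

[18] L. Pfeiffer. Two approaches to constrained stochastic optimal control problems. SFB-Report 2015-007, Graz, 2015.

[19] L. Pfeiffer. Optimality conditions in variational form for non-linear constrained stochastic control problems. arXiv:1802.03965, 2018.

[20] L. Pfeiffer, X. Tan, and Y. Zhou. Duality and approximation of stochastic optimal control problems under expectation constraints. *SIAM J. Control Optim.*, 59, 2021.

[21] A. Picarelli and C. Reisinger. Probabilistic error analysis for some approximation schemes to optimal control problems. arXiv:1810.04691, 2018.

[22] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 1965.

[23] L. Wang. On the regularity theory of fully nonlinear parabolic equations: II. *Comm. Pure Appl. Math.*, 45, 1992.

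[24] V. V. Yurinskii. A smoothing inequality for estimates of the Lévy–Prokhorov distance. *Theory Probab. Appl.*, 20, 1975.
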